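# Minimax rates and a sharp complexity measure for networks of linear reservoirs under independent rainfall

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to constant factors, how much predictive accuracy must be lost when a network of linear reservoirs is selected from $N$ discharge observations. Rainfall is bounded, independent in time, common to all reservoirs and known throughout the past. Observation noise is Gaussian, and the mean delays of the reservoirs may vary by a factor $\rho\ge2$. Let $h$ be the complexity measure of Pande *et al.* (2012) for the fastest admissible reservoir, and assume $n=Nh\ge1$. For networks of any size with at most $L\ge2$ reservoirs on a flow path, the minimax excess mean absolute error is of order

$$\frac{\min(\ln\rho,\Lambda)\,\big(\Lambda+\sqrt{\ell\Lambda}\big)}{N},\qquad \ell=\min(L,n^{2/3}),\quad \Lambda=1+\ln\frac{n}{\ell^{3/2}}.$$

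With no limit on $L$, the rate is $h^{1/3}N^{-2/3}$. One known chain of $\lceil n^{2/3}\rceil$ reservoirs already forces this rate, whereas any number of parallel reservoirs costs at most order $\ln^2(en)/N$.

**Key words** | complexity, hydrological model identification, linear reservoirs, lower bounds, minimax risk

## INTRODUCTION

Pande *et al.* (2012) related the risk of selecting a poor reservoir model to its recession coefficients and its network structure. They assigned to a reservoir with coefficient $k$ the complexity $h=(1-e^{-k})/(1+e^{-k})$. They also concluded that fast reservoirs are more complex than slow ones, and that parallel arrangements are more complex than serial ones of equal size.

This paper asks how far such a theory can be improved. Their bounds concern the deviation of the empirical risk of one fixed model. We study the quantity that motivates those bounds: the expected risk of the selected model minus that of the true model. We call $N$ times its minimax value the *complexity* of a model class. For a regular parametric family, this is of the order of the number of parameters.

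Under the rainfall and noise assumptions stated below, we obtain two results.

1. Theorem 1 gives the complexity of all networks of bounded or unbounded order. Its upper and lower bounds match uniformly in the record length, the order and the range of delays. The measure $h$ enters through the effective record length $Nh$.
2. Theorem 2 gives a lower bound for every known topology whose area is spread evenly enough along its length. Over a wide range of sizes, it shows that series is more complex than parallel. The ordering of Pande *et al.* is recovered once the number of reservoirs exceeds a constant times $Nh$.

## BACKGROUND

Jakeman & Hornberger (1993) asked how many parameters a rainfall–runoff record can support, and studied the question empirically. Work following Pande *et al.* (2012) measures complexity by the extent of the model output space (Arkesteijn & Pande 2013; Pande *et al.* 2015). We know of no minimax lower bounds in that line of work.

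The closest rates come from system identification. Shah *et al.* (2012) obtained squared error of order $N^{-1/2}$ for sums of single-pole filters observed in the frequency domain. They asked for faster rates and for lower bounds. Lee (2020) obtained squared error $R/N$, up to logarithms, for general systems with $R$ states, given Gaussian inputs and a record longer than the memory. For reservoir networks, Theorem 1 replaces $R$ by at most a constant times $(Nh)^{1/3}$, and needs no bound on the memory.

Logarithmic behavior for parallel reservoirs is to be expected from spectral filtering (Hazan *et al.* 2017; Rashidinejad *et al.* 2020) and from approximation by exponential sums (see Song 2026). A long cascade behaves like a Jordan block, and is not handled by a well-conditioned diagonalization. A count of the form $\sqrt L\ln^{3/2}L$ appears in the approximation of gamma mixtures of shape $L$ (Bochkina & Rousseau 2017, Lemma B.1). Kim (2014) proved logarithmic minimax lower bounds for normal mixtures. Our contribution is the matching pair of bounds, their saturation at $N^{-2/3}$, and the lower bound for a given topology.

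Several tools are borrowed. They are uniformization, Feynman's simplex identity, Maurey's sampling argument (Pisier 1981) applied over dyadic groups as in Carl (1985), and local entropy (Le Cam 1973; Birgé 1983). Other quoted results are stated in Appendix B.

## THE NETWORK MODEL AND ITS EXCESS RISK

A reservoir with recession coefficient $k\in(0,1)$ has unit hydrograph $(1-e^{-k})e^{-kt}$, $t=0,1,\dots$. This probability vector has mean $\theta=1/(e^k-1)>1/2$, which we call the *delay*, and variance $\theta(1+\theta)$. We identify sequences with their generating functions in $z$, and write $\|\cdot\|$ for the $\ell^2$ norm. With $w=1-z$, the hydrograph and its squared norm are

$$G_\theta=\frac1{1+\theta w},\qquad h(\theta)=\|G_\theta\|^2=\frac1{1+2\theta}=\frac{1-e^{-k}}{1+e^{-k}}.$$

A network is a tree of $R$ reservoirs of equal area, rooted at the outlet. The *order* of a reservoir is the number of reservoirs on its path to the outlet, counting both ends. The order of a network is the largest order in it. Its hydrograph per unit area is the probability vector

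$$g=\frac1R\sum_{v}\ \prod_{v'\text{ on the path from }v\text{ to the outlet}}G_{\theta(v')}.$$

**Assumption A:** (1) The rainfall $u(t)$, $t\in\mathbb Z$, is common to all reservoirs. It is independent and identically distributed in $[0,1]$, with variance $s^2>0$.

(2) The observed discharge is $y(t)=(g*u)(t)+\sigma\varepsilon(t)$, where $\sigma>0$ and the $\varepsilon(t)$ are independent standard normal variables, independent of $u$.

(3) The data are $y(1),\dots,y(N)$ and all $u(t)$ with $t\le N$.

**Assumption B:** The admissible delays are the finite values in $[\theta_0,\rho\theta_0]$, where $\theta_0>1/2$ and $2\le\rho\le\infty$. With $h=h(\theta_0)$, we have $n=Nh\ge1$.

Both assumptions hold throughout. Note that $1/4\le h\theta_0\le1/2$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $s$, $\sigma$ and any subscripts shown. The symbol $\asymp$ denotes equality up to such constants.

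**Remark** (*why the deviation of one model cannot be governed by $h$*). Theorem 1 of Pande *et al.* (2012) has the form $\Pr(|\xi-E\xi|>\delta)\le\exp(-c\delta^2N/h)$, where $\xi$ is the empirical mean absolute error. Take the observed series $y\equiv0$, which their assumptions allow. Then $\xi$ is the average of the outflow $Q=G_\theta*u$. Mass balance gives

$$\sum_{t=1}^N\big(Q(t)-u(t)\big)=\theta\,\big(Q(0)-Q(N)\big).$$

By the central limit theorem, $\Pr(|\xi-E\xi|>s/\sqrt N)$ tends to a limit above $0.3$ for every $k$. The proposed bound $\exp(-cs^2/h)$ tends to $0$ as $k\to0$. It therefore cannot hold with $c$ independent of $k$. The cause is the treatment of successive outflows as independent, which those authors acknowledge.

For a probability vector $f$, the expected risk is $\mathcal R_g(f)=E|y(0)-(f*u)(0)|$, evaluated on a fresh record. For a class $\mathcal K$ of hydrographs, define the complexity

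$$D(\mathcal K)=N\inf_{\hat f}\sup_{g\in\mathcal K}E\big[\mathcal R_g(\hat f)-\mathcal R_g(g)\big].$$

The infimum is over all estimators that return a probability vector, whether or not it comes from a network.

**Lemma 1: (Excess risk as a distance):** For probability vectors $f$ and $g$, we have $\mathcal R_g(f)-\mathcal R_g(g)\asymp\|f-g\|^2$.

All proofs are in Appendix A.

## PARAMETER-DEPENDENT COMPLEXITY OF NETWORKS OF BOUNDED ORDER

For $L\in\{2,3,\dots,\infty\}$, let $\mathcal K_L$ consist of the hydrographs of all finite networks of order at most $L$. Put

$$\ell=\min(L,n^{2/3}),\quad \Lambda=1+\ln\frac n{\ell^{3/2}},\quad W=\min(\ln\rho,\Lambda),\quad D_*=W\big(\Lambda+\sqrt{\ell\Lambda}\big).$$

The first two lemmas give the upper bound. They express every hydrograph through a family of vectors, only about $D_*$ of which are large enough to matter.

**Lemma 2: (Upper bound from a dictionary):** Let $d\ge1$ be an integer and $\eta=d/\sqrt N$. Suppose that a countable family of vectors $x$ satisfies

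$$\sum_x\min\big(1,\|x\|^4/\eta^4\big)\le d.$$

Suppose also that each $g\in\mathcal K$ equals $\sum_xc_xx$ with $\sum_x|c_x|\le4$. Then least squares over a suitable finite subset of $\mathcal K$ satisfies $E\|\hat f-g\|^2\le Cd/N$ for all $g\in\mathcal K$.

**Lemma 3: (Dictionary for networks):** The class $\mathcal K_L$ satisfies the hypotheses of Lemma 2 for some $d\le CD_*$.

The next two lemmas give the lower bound.

**Lemma 4: (Lower bounds from cubes):** Fix $A\ge1$.

(a) Suppose that $g_0+\sum_{m=1}^Mt_m\psi_m$ is a probability vector in the closure of $\mathcal K$ for every $t\in[-1,1]^M$. If $\|\sum t_m\psi_m\|^2\ge|t|^2/(AN)$ for all $t$, then $D(\mathcal K)\ge c_AM$.

(b) Suppose that $g_\zeta\in\mathcal K$ for $\zeta\in\{0,1\}^M$, and let $d_H$ be the Hamming distance. Suppose that $\|g_\zeta-g_{\zeta'}\|^2\ge\delta^2d_H(\zeta,\zeta')/A$ for all pairs. If $\|g_\zeta-g_{\zeta'}\|^2\le A/N$ whenever $d_H(\zeta,\zeta')=1$, then $D(\mathcal K)\ge c_AMN\delta^2$.

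(c) The networks on any one topology of order at most $A$ have complexity at least $c_A$.

**Lemma 5: (Independence of cascades):** Let $p\ge1$ be an integer, and put

$$\kappa=1/54,\qquad \Omega=\kappa\max\big(\Lambda,\sqrt{p\Lambda}\big),\qquad \Delta=\pi/\Omega.$$

Let $M\Delta\le\kappa\Lambda$. For $1\le m\le M$, define $\theta_m$ by $h(\theta_m)=he^{-m\Delta}$, and put $\varphi_m=G_{\theta_0}G_{\theta_m}^p$. Then, for all $a\in\mathbb R^M$,

$$\Big\|\sum_m a_m\varphi_m\Big\|^2\ge c\,h\,p^{-1/2}\Lambda^{-4}e^{-\Lambda/2}|a|^2.$$

**Theorem 1: (Complexity of networks of order at most $L$):** Under Assumptions A and B, for every $2\le L\le\infty$,

$$D(\mathcal K_L)\asymp W\big(\Lambda+\sqrt{\ell\Lambda}\big).$$

The upper bound is attained by least squares over a finite subset of $\mathcal K_L$.

The factor $W$ counts the octaves of delay that the record can detect. The second factor counts the degrees of freedom in each octave. Some special cases of the complexity are as follows.

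| Largest order allowed | $\rho=2$ | $\rho=\infty$ |
|---|---|---|
| $L=2$ (parallel) | $\ln(en)$ | $\ln^2(en)$ |
| $\ln(en)\le L\le\sqrt n$ | $\sqrt{L\ln(en)}$ | $\sqrt L\,\ln^{3/2}(en)$ |
| $L\ge n^{2/3}$ | $n^{1/3}$ | $n^{1/3}$ |

## FROM AN UNKNOWN TOPOLOGY TO A GIVEN NETWORK

In practice the topology is often known from a map. Write $D(\mathcal T)$ for the complexity of the networks on a known tree $\mathcal T$, so that only the delays are unknown.

**Theorem 2: (Lower bound for a given topology):** Let Assumptions A and B hold, and let $K\ge1$. Suppose that $\mathcal T$ has $R$ reservoirs, has order $L$, and has at most $KR/L$ reservoirs of any one order. Then

$$D(\mathcal T)\ge c_K\min\big(\sqrt L,\ n/L\big).$$

If $\mathcal T$ is a chain, then also $D(\mathcal T)\le Cn/L$.

The construction uses only two delays. Reservoirs in series commute, so exchanging a slow reach with a nearby fast reach has no effect on water that passes through both. It affects only the rain that falls on or between them. About $\sqrt L$ such exchanges change nearly disjoint parts of the hydrograph, and each must be inferred separately.

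## APPLICATIONS AND EXTENSIONS

### Series and parallel reservoirs

For $R\ge2$, let $\mathcal S_R$ be a chain of $R$ reservoirs. Let $\mathcal P_R$ be an outlet fed directly by $R-1$ reservoirs.

**Corollary 1: (Series against parallel):** Under Assumptions A and B,

$$c\le D(\mathcal P_R)\le C\ln^2(en),\qquad D(\mathcal S_R)\ge c\min(\sqrt R,n/R).$$

Moreover, $D(\mathcal S_R)\asymp n/R$ for $R\ge n^{2/3}$. In particular, $D(\mathcal S_R)\asymp D(\mathcal K_\infty)\asymp n^{1/3}$ when $R=\lceil n^{2/3}\rceil$.

For a sufficiently large constant $C$, series is therefore more complex than parallel when

$$C\ln^4(en)\le R\le n/\big(C\ln^2(en)\big),$$

and less complex when $R\ge Cn$. A very long chain is simple because it smooths the rainfall so strongly that its parameters hardly affect the discharge. This is the regime in which a measure based on output variance gives the correct ordering.

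### Random channel networks

In the model of Shreve (1966), the topology is a uniformly random plane tree with $R$ vertices, $R$ odd, in which every vertex has zero or two children.

**Corollary 2: (Typical river networks):** Let Assumptions A and B hold, and let $0<\beta<1$ and $3\le R\le n^{4/3}$. With probability at least $1-\beta$, a Shreve tree satisfies

$$c_\beta R^{1/4}\le D(\mathcal T)\le C_\beta R^{1/4}\ln^2(en).$$

In this range, a typical network with $R$ recession coefficients behaves like a model with about $R^{1/4}$ parameters.

## DISCUSSION AND CONCLUSIONS

Under Assumptions A and B, no method of model selection can improve on Theorem 1 in the worst case by more than a constant factor. The number of reservoirs does not appear in that theorem. The complexity is set by the longest flow path, the range of delays and the effective record length.

The results have limits. The constants are large and have not been optimized, so we make no claim about particular small networks. The estimator is not claimed to be computationally efficient. For a given topology as in Theorem 2, the bounds differ by logarithmic factors when $L<n^{2/3}$. For larger $L$, we prove a matching upper bound only for chains. Correlated or spatially variable rainfall, an unknown rainfall history and model misspecification are not treated.

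## REFERENCES

Addario-Berry, L., Devroye, L. & Janson, S. 2013 Sub-Gaussian tail bounds for the width and height of conditioned Galton–Watson trees. *Ann. Probab.* **41**, 1072–1087.

Arkesteijn, L. & Pande, S. 2013 On hydrological model complexity, its geometrical interpretations and prediction uncertainty. *Water Resour. Res.* **49**, 7048–7063.

Birgé, L. 1983 Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65**, 181–237.

Bochkina, N. & Rousseau, J. 2017 Adaptive density estimation based on a mixture of Gammas. *Electron. J. Stat.* **11**, 916–962.

Carl, B. 1985 Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces. *Ann. Inst. Fourier* **35**, 79–118.

Gill, R. D. & Levit, B. Y. 1995 Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Hazan, E., Singh, K. & Zhang, C. 2017 Learning linear dynamical systems via spectral filtering. arXiv:1711.00946.

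Jakeman, A. J. & Hornberger, G. M. 1993 How much complexity is warranted in a rainfall-runoff model? *Water Resour. Res.* **29**, 2637–2649.

Kim, A. K. H. 2014 Minimax bounds for estimation of normal mixtures. *Bernoulli* **20**, 1802–1818.

Le Cam, L. 1973 Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**, 38–53.

Lee, H. 2020 Improved rates for prediction and identification of partially observed linear dynamical systems. arXiv:2011.10006.

Pande, S., Bastidas, L. A., Bhulai, S. & McKee, M. 2012 Parameter-dependent convergence bounds and complexity measure for a class of conceptual hydrological models. *J. Hydroinform.* **14**, 443–463.

Pande, S., Arkesteijn, L., Savenije, H. & Bastidas, L. A. 2015 Hydrological model parameter dimensionality is a weak measure of prediction uncertainty. *Hydrol. Earth Syst. Sci. Discuss.* **12**, 3945–4004.

Pisier, G. 1981 Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique, Exp. 5.

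Rashidinejad, P., Jiao, J. & Russell, S. 2020 SLIP: learning to predict in unknown dynamical systems with long-term memory. arXiv:2010.05899.

Rudelson, M. & Vershynin, R. 2013 Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18** (82), 1–9.

Shah, P., Bhaskar, B. N., Tang, G. & Recht, B. 2012 Linear system identification via atomic norm regularization. arXiv:1204.0590.

Shreve, R. L. 1966 Statistical law of stream numbers. *J. Geol.* **74**, 17–37.

Song, Y. 2026 The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816.

Tsybakov, A. B. 2009 *Introduction to Nonparametric Estimation*. Springer, New York.

Van Trees, H. L. 1968 *Detection, Estimation, and Modulation Theory, Part I*. Wiley, New York.

## APPENDIX A: PROOFS

We use Parseval's identity on $z=e^{-\mathrm i\omega}$, $|\omega|\le\pi$. There $\operatorname{Re}w\ge0$ and $|w|\ge2|\omega|/\pi$. With $X=\theta^2|w|^2$, it follows that

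$$|G_\theta|^2\le\frac1{1+X},\qquad \frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{1+mX}\le\frac{\pi}{4\theta\sqrt m}\quad(m>0).\tag{A1}$$

**Proof of Lemma 1:** The variable $Z=((g-f)*u)(0)$ satisfies $|Z|\le1$. Since $g-f$ sums to zero, $EZ^2=s^2\|f-g\|^2$. The function $\phi(x)=E|x+\sigma\varepsilon(0)|$ is even, and $\phi''$ is twice the $N(0,\sigma^2)$ density. Hence $\phi(x)-\phi(0)\asymp x^2$ on $[-1,1]$. The excess risk equals $E\phi(Z)-\phi(0)$. □

**Proof of Lemma 2:**

*Covering.* List the nonzero vectors as $x_1,x_2,\dots$ in order of decreasing norm. The hypothesis gives $\|x_p\|\le\eta(d/p)^{1/4}$ for $p>d$. Let $V$ be the span of the first $d$ vectors. For $q\ge0$, group $q$ consists of the indices in $(2^qd,2^{q+1}d]$. Put $m_q=\lfloor d2^{-q/4}\rfloor$.

The part of $g$ in group $q$ is the mean of a random vector taking values among $0$ and the $\pm4x_p$ of that group. If $m_q\ge1$, some average of $m_q$ such values lies within

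$$4\eta2^{-q/4}/\sqrt{m_q}\le C2^{-q/8}\eta/\sqrt d$$

of that mean, by computing the variance of an average of independent copies. If $m_q=0$, the zero vector meets the bound on the right. The logarithm of the number of possible averages is at most

$$\ln\binom{2^{q+1}d+m_q}{m_q}\le C(q+1)2^{-q/4}d.$$

Summing over $q$ gives a set $S$ with $|S|\le e^{Cd}$ such that every $g\in\mathcal K$ lies within $\gamma=C_1\sqrt{d/N}$ of $S+V$. We may take $C_1\ge1$.

Let $F\subset\mathcal K$ be maximal with pairwise distances greater than $4\gamma$. Replace each point of $F$ by a point of $S+V$ within distance $\gamma$. The new points are $2\gamma$-separated. Comparing volumes in each translate of $V$ gives

$$\#\{f\in F:\|f-g\|\le m\gamma\}\le e^{Cd}(m+2)^d.\tag{A2}$$

In particular $F$ is finite. By maximality, some $f_0\in F$ lies within $4\gamma$ of the true $g$.

*Least squares.* Let $\hat f$ minimize over $F$ the quantity

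$$T(f)=\sum_{t=1}^N\big[(y(t)-(f*u)(t))^2-\sigma^2\varepsilon(t)^2\big]=|P\tilde u|^2+2\sigma\langle\varepsilon,P\tilde u\rangle.$$

Here $\tilde u=u-Eu$, and $P$ is convolution with $g-f$, restricted to the times $1,\dots,N$. We have $\|P\|_{\rm op}\le2$ and $\|P\|_F^2=N\|f-g\|^2$. Thus $T(f)$ is a quadratic form in $(\tilde u,\varepsilon)$ with mean $Ns^2\|f-g\|^2$. Its operator norm is at most $C$, and its squared Frobenius norm is at most $CN\|f-g\|^2$.

Suppose that $\delta=\|f-g\|\ge8\gamma$ and $\hat f=f$. Then $T(f)\le T(f_0)$, so one of these deviates from its mean by more than $Ns^2\delta^2/4$. Apply (B1) to finite truncations of $\tilde u$ and pass to the limit. This shows that the event has probability at most $4e^{-cN\delta^2}$. By (A2),

$$\Pr\big(m\gamma\le\|\hat f-g\|<(m+1)\gamma\big)\le4e^{Cd}(m+3)^de^{-cm^2d}\le e^{-m}$$

for all integers $m$ above a constant. Hence $E\|\hat f-g\|^2\le C\gamma^2$. □

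**Proof of Lemma 3:**

*Reduction to cascades of equal reservoirs.* Put $\vartheta_j=2^j\theta_0$ for integers $0\le j\le\log_2\rho$. For a path with delays $\theta_1,\dots,\theta_m$, Feynman's identity states that

$$\prod_{i=1}^m(1+\theta_iw)^{-1}=E(1+\Theta w)^{-m},$$

where $\Theta=\sum U_i\theta_i$ and $U$ is uniform on the simplex. Choose $j$ with $\vartheta_j\le\Theta<2\vartheta_j$, and put $p=\vartheta_j/\Theta>1/2$. Summing a geometric series gives

$$G_\Theta=\sum_{r\ge1}p(1-p)^{r-1}G_{\vartheta_j}^r.$$

This geometric law has $E(4/3)^r=4p/(4p-1)\le2$. Hence every $g\in\mathcal K_L$ equals $E\,G_{\vartheta_j}^r$ for a random pair $(j,r)$ with $r\ge1$ and $E(4/3)^r\le2^L$.

*The dictionary.* Put $\lambda=\lceil\Lambda\rceil+1$, so that $2\le\lambda\le3\Lambda$, and put $r_b=\lambda b^2$. For $b\ge1$, let

$$I_b=r_b-r_{b-1}-1\le2\lambda b,\qquad \mu_b=\min\big(1,\,2^L(3/4)^{r_{b-1}}\big),$$

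with $\mu_b=1$ when $L=\infty$. Define

$$x_{j,b,i}=\mu_b\,2^i\binom{I_b}{i}(\vartheta_jw)^iG_{\vartheta_j}^{r_b},\qquad 0\le i\le I_b.$$

If $r_{b-1}<r\le r_b$, expand $G_{\vartheta_j}^r=(1+\vartheta_jw)^{r_b-r}G_{\vartheta_j}^{r_b}$ by the binomial theorem. The coefficients of the $x_{j,b,i}$ are nonnegative and sum to at most $2/\mu_b$. Also $E(1/\mu_b)\le2$, by the moment bound on $r$. So each $g$ has a representation with total coefficient at most $4$.

*Norms.* Let $m=1+r_{b-1}/2$. Then $m\ge b^2/2$ and $r_b-m\ge\max(i,r_b/2)$. Two applications of Bernoulli's inequality give

$$X^i(1+X)^{-r_b}\le\frac{(2i/r_b)^i}{1+mX}\qquad(X\ge0),$$

with the convention $0^0=1$. Combine this with (A1) and $\binom{I_b}{i}\le(2e\lambda b/i)^i$. We obtain

$$\|x_{j,b,i}\|^2\le C\mu_b^2\Big(\frac{32e^2\lambda}{i}\Big)^i\frac{h2^{-j}}b\le C\mu_b^2e^{237\lambda-i}\,\frac{h2^{-j}}b.$$

The last step uses $(a/i)^i\le e^{a/e}$ with $a=32e^3\lambda$.

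*Counting.* Put $\eta_*=D_*/\sqrt N$ and $B=1+\sqrt{\ell/\lambda}$. Then $\eta_*^2\ge c\ell/N\ge ch\ell^{-1/2}e^{-\lambda}$ and $\sqrt\ell\le e^\lambda B$. Therefore

$$\|x_{j,b,i}\|^2/\eta_*^2\le C\mu_b^2e^{239\lambda}\,e^{-i}2^{-j}B/b.\tag{A3}$$

For $b>22B$ we have $\mu_b^2e^{239\lambda}\le C$. Indeed, if $L>n^{2/3}$ then $\lambda=2$. Otherwise $r_{b-1}\ge441(\lambda+L)$, so $\mu_b\le e^{-120\lambda}$. The squares of the ratios (A3) with $b>22B$ thus sum to at most $CB$.

For $b\le22B$, the ratio (A3) is at most $e^{A_b-i}2^{-j}$, where $A_b=C\lambda(1+\ln(22B/b))\ge1$. Each value of $j$ contributes at most $CA_b$ to the sum of the truncated squares. All values $j\ge2A_b$ together contribute at most $C$. Hence

$$\sum_{i,j}\min\big(1,\|x_{j,b,i}\|^4/\eta_*^4\big)\le CA_b\min(1+\log_2\rho,A_b)\le CW\lambda\big(1+\ln(22B/b)\big)^2.$$

Summing over $b\le22B$ gives at most $CW\lambda B\le CD_*$. Take $d=\lceil CD_*\rceil$ with $C\ge1$ large enough. Replacing $\eta_*$ by the larger value $d/\sqrt N$ only decreases the sum. □

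**Proof of Lemma 4:** By Lemma 1 we may use the loss $\|\hat f-g\|^2$. The Kullback–Leibler divergence between the laws of the data under probability vectors $f$ and $g$ is

$$Ns^2\|f-g\|^2/(2\sigma^2).\tag{A4}$$

(a) The loss is bounded. By (A4) and Pinsker's inequality, the risk of an estimator is continuous in $g$. We may therefore use hydrographs in the closure of $\mathcal K$.

Project $\hat f$ onto the affine span of the cube to obtain an estimator $\hat t$. Let $\Psi$ be the Gram matrix of the $\psi_m$. The Fisher information is $Ns^2\Psi/\sigma^2$. The prior $\prod_m\cos^2(\pi t_m/2)$ has information $\pi^2I$. By (B2), the Bayes risk is at least

$$\operatorname{tr}\big[\Psi\,(Ns^2\Psi/\sigma^2+\pi^2I)^{-1}\big].$$

Every eigenvalue of $\Psi$ is at least $1/(AN)$, so the trace is at least $c_AM/N$.

(b) Let $g_{\hat\zeta}$ be a vertex nearest to $\hat f$. Then

$$\|\hat f-g_\zeta\|^2\ge\tfrac14\|g_{\hat\zeta}-g_\zeta\|^2\ge\delta^2d_H(\hat\zeta,\zeta)/(4A).$$

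Now apply (B3), using (A4).

(c) Give all reservoirs the same delay $\theta$, and move it from $\theta_0$ to $2\theta_0$. Since $h\theta_0\in[1/4,1/2]$, the generating function at $z=1-h$ changes by at least $c_A$. By Cauchy–Schwarz, $|v(1-h)|\le\|v\|/\sqrt h$ for every sequence $v$. The two endpoints are therefore at squared distance at least $c_Ah\ge c_A/N$. By continuity, some intermediate $\theta$ is at squared distance exactly $c_A/N$ from the first endpoint. Apply (b) with $M=1$. □

**Proof of Lemma 5:** Write $h_m=he^{-m\Delta}$ and

$$F(\nu)=\sum_ma_m(1+\mathrm i\nu/h_m)^{-p}.$$

The substitution $\nu=\tan(\omega/2)$ turns $G_\theta$ into $(1+\mathrm i\nu)/(1+\mathrm i\nu/h(\theta))$. Therefore

$$\Big\|\sum_m a_m\varphi_m\Big\|^2=\frac1\pi\int_{\mathbb R}\frac{(1+\nu^2)^p}{1+\nu^2/h^2}\,|F(\nu)|^2\,d\nu.\tag{A5}$$

The function $F$ is the Fourier transform of $\sum_m a_mh_m^pt^{p-1}e^{-h_mt}/\Gamma(p)$ on $t>0$. Plancherel's theorem for the Fourier and Mellin transforms gives

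$$\int_{\mathbb R}|F|^2d\nu=\int_{\mathbb R}\frac{|\Gamma(p-\frac12+\mathrm ix)|^2}{\Gamma(p)^2}\,\Big|\sum_ma_m\sqrt{h_m}\,e^{\mathrm im\Delta x}\Big|^2dx.\tag{A6}$$

Log-convexity gives $\Gamma(p-\frac12)^2/\Gamma(p)^2\ge1/p$. For $|x|\le\Omega$, the product formula for $\Gamma$ gives

$$\ln\frac{\Gamma(p-\frac12)^2}{|\Gamma(p-\frac12+\mathrm ix)|^2}=\sum_{j\ge p}\ln\Big(1+\frac{x^2}{(j-\frac12)^2}\Big)\le\sum_{j\ge p}\ln\Big(1+\frac{4x^2}{j^2}\Big)\le\min\Big(2\pi|x|,\frac{8x^2}p\Big)\le8\kappa\Lambda.$$

The exponentials in (A6) are orthogonal on $[-\Omega,\Omega]$. Also $\Omega\ge\kappa\sqrt p$ and $h_m\ge he^{-\kappa\Lambda}$. Hence

$$\int_{\mathbb R}|F|^2d\nu\ge2Y,\qquad Y=\kappa hp^{-1/2}e^{-9\kappa\Lambda}|a|^2.$$

Next, $|F(\nu)|^2\le M|a|^2(h/|\nu|)^{2p}$ and $M\le\kappa^2\Lambda^2\sqrt p/\pi$. For $T=\Lambda^2e^{9\kappa\Lambda}\ge1$, it follows that

$$\int_{|\nu|>Th}|F|^2d\nu\le\frac{2Mh|a|^2}{pT}\le Y.$$

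Restricting (A5) to $|\nu|\le Th$ gives the lower bound $Y/(2\pi T^2)$. Since $27\kappa=1/2$, this proves the lemma. □

**Proof of Theorem 1:** The upper bound follows from Lemmas 1–3.

For the lower bound, take $p=\max(1,\lfloor\ell\rfloor-1)$. Then $\ell/3\le p\le\ell$ and $p+1\le L$. In the notation of Lemma 5, $\kappa W/\Delta\asymp D_*$. Let $M$ be the largest even integer with $M\Delta\le\kappa W$. If $M=0$, then $D_*\le C$ and Lemma 4(c) suffices. Otherwise $M\asymp D_*$.

The delays $\theta_m$ are admissible. This is immediate for $\rho=\infty$. For finite $\rho$ it follows from

$$\frac{h(\theta_m)}h\ge\rho^{-1/2}\ge\frac2{1+\rho}\ge\frac{h(\rho\theta_0)}h.$$

Take an outlet with delay $\theta_0$. For each $m$, attach to it a chain of $p-1$ reservoirs with delay $\theta_m$. At the upstream end of that chain, or at the outlet if $p=1$, attach many leaves with delay $\theta_m$. This network has order $p+1$. Let the numbers of leaves tend to infinity in prescribed proportions. The hydrograph then converges to any chosen convex combination of the $\varphi_m$.

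Put $g_0=M^{-1}\sum_m\varphi_m$, and put $\psi_m=(\varphi_{2m-1}-\varphi_{2m})/M$ for $m\le M/2$. The resulting cube lies in the closure of $\mathcal K_L$. By Lemma 5 and $M^2\le p\Lambda^4$,

$$\Big\|\sum_m t_m\psi_m\Big\|^2\ge chp^{-3/2}\Lambda^{-8}e^{-\Lambda/2}|t|^2\ge ch\ell^{-3/2}e^{1-\Lambda}|t|^2=c|t|^2/N.$$

Lemma 4(a) gives $D(\mathcal K_L)\ge cM\ge cD_*$. □

**Proof of Theorem 2:** By Lemma 4(c), we may assume in the lower bound that $L$ exceeds a large constant depending on $K$. Put

$$b=\lceil\sqrt L\,\rceil,\quad \tau=b\theta_0,\quad \alpha^2=\min(1,L^{3/2}/n),\quad \delta^2=\frac{\alpha^2\theta_0^2}{\tau^3}\asymp\min\big(hL^{-3/2},1/N\big).$$

*Choice of reaches.* Divide the orders into windows, with window $q$ equal to $\{(q-1)b+1,\dots,qb\}$. Call a window *usable* if it meets two conditions:

- it and both its neighbors lie in $(L/(8K),L]$;
- it holds at least a fraction $b/(8L)$ of the reservoirs.

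Windows failing the first condition hold a fraction at most $1/8+4Kb/L\le1/4$. Windows failing the second hold at most $1/4$, since at most $2L/b$ windows are nonempty. Each window holds at most $Kb/L$, so at least $L/(2Kb)$ windows are usable. Keep every 48th of these, starting with the first. This gives $q_1<\dots<q_M$ with $q_{m+1}-q_m\ge48$ and $M\ge c_K\sqrt L$.

*The cube.* Call the delay $(1+\alpha)\theta_0$ *slow*, and write $A=G_{\theta_0}$ and $B=G_{(1+\alpha)\theta_0}$. Given $\zeta\in\{0,1\}^M$, make window $q_m-1$ slow if $\zeta_m=1$, and make window $q_m+1$ slow if $\zeta_m=0$. All other reservoirs have delay $\theta_0$.

A reservoir of order $i$ contributes $A^{i-j}B^j$, where $j$ counts the slow orders up to $i$. This count depends on $\zeta_m$ only when $i$ lies in window $q_m$ or one of its two neighbors. In that case it depends on no other coordinate of $\zeta$. Changing $\zeta_m$ from $0$ to $1$ raises $j$ by between $0$ and $b$, and by exactly $b$ in window $q_m$.

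Since $B-A=-\alpha\theta_0wAB$, telescoping gives the exact formula

$$g_\zeta=g_0-\sum_m\zeta_m\beta_m\,w\pi_m,\qquad \tfrac18\alpha\theta_0\le\beta_m\le12K\alpha\theta_0.$$

Here $\pi_m$ is a mixture of the probability vectors $A^{i-j}B^{j+1}$, with $i$ in those three windows and $(m-1)b\le j<mb$.

Put $t_m=(q_m+\alpha m)\tau$. Each component of $\pi_m$ has mean within $3\tau$ of $t_m$. Its variance is at most $(L+1)\,2\theta_0(1+2\theta_0)\le16\tau^2$. Hence

$$\sum_t(t-t_m)^2\pi_m(t)\le25\tau^2,\qquad t_{m+1}-t_m\ge48\tau.\tag{A7}$$

*Neighboring vertices are close.* Each component of $\pi_m$ has at least $r=L/(8K)\ge2$ factors. With $X=\theta_0^2|w|^2$, Bernoulli's inequality gives

$$|w\pi_m|^2\le\frac{X}{\theta_0^2(1+X)^r}\le\frac{2}{r\theta_0^2(1+rX/2)}.$$

By (A1), $\|w\pi_m\|^2\le C_K\tau^{-3}$. Neighboring vertices are therefore at squared distance at most $C_K\delta^2\le C_K/N$.

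*All vertices are separated.* Put $H=12\tau$. Let $U$ be the continuous function that equals $-x$ on $[-H,H]$, vanishes outside $(-2H,2H)$, and is linear on the two remaining intervals. For $\zeta\ne\zeta'$, put

$$a_m=\zeta_m-\zeta_m',\qquad V(t)=\sum_ma_mU(t-t_m).$$

By (A7), the summands are nonzero on disjoint sets. So $V$ is 1-Lipschitz, and $\|V\|^2\le5H^3d_H(\zeta,\zeta')$. Summation by parts gives

$$\langle w\pi_m,V\rangle=\sum_t\pi_m(t)\big(V(t)-V(t+1)\big).$$

The difference in the sum equals $a_m$ when $|t-t_m|\le H-1$, and always lies in $[-1,1]$. Since $H-1\ge10\tau$, (A7) shows that the other values of $t$ have $\pi_m$-mass at most $1/4$. Thus $a_m\langle w\pi_m,V\rangle\ge1/2$ whenever $a_m\ne0$. It follows that

$$|\langle g_\zeta-g_{\zeta'},V\rangle|\ge\alpha\theta_0\,d_H(\zeta,\zeta')/16.$$

By Cauchy–Schwarz, $\|g_\zeta-g_{\zeta'}\|^2\ge c\delta^2d_H(\zeta,\zeta')$. Lemma 4(b) now gives

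$$D(\mathcal T)\ge c_KMN\delta^2\ge c_K\min(\sqrt L,n/L).$$

*Upper bound for a chain.* Let the delays be $\theta_1,\dots,\theta_L$, and put $P_i=\prod_{j\le i}G_{\theta_j}$, with $P_0=1$. Then $\theta_iwP_i=P_{i-1}-P_i$, so

$$\sum_{i=1}^L\theta_iP_i=(1-P_L)/w.$$

The coefficients on the right are tail probabilities, so they are at most $1$. Hence $g=L^{-1}\sum_iP_i$ satisfies $\|g\|^2\le\max_tg(t)\le1/(L\theta_0)\le4h/L$. Any fixed chain, used as the estimator, has squared error at most $16h/L$. Lemma 1 gives $D(\mathcal T)\le Cn/L$. □

**Proof of Corollary 1:** For $\mathcal P_R$, use Lemma 4(c) and Theorem 1 with $L=2$. For $\mathcal S_R$, use Theorem 2 with $K=1$ and $L=R$. Theorem 1 gives $D(\mathcal K_\infty)\asymp n^{1/3}$. □

**Proof of Corollary 2:** A Shreve tree is a conditioned Galton–Watson tree whose offspring number is $0$ or $2$ with equal probability. By (B4), there is $A=A(\beta)\ge1$ such that, with probability at least $1-\beta$, its order $L$ and its width are both at most $A\sqrt R$. Then $L\ge\sqrt R/A$, and the width is at most $A^2R/L$. Theorem 2 with $K=A^2$ gives the lower bound, because $n\ge R^{3/4}$. Theorem 1 gives the upper bound, because $D_*\le2\sqrt L\ln^2(en)$. □

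## APPENDIX B

**(B1) Hanson–Wright inequality** (Rudelson & Vershynin 2013). Let $Z$ be a finite vector of independent centered coordinates, each with sub-Gaussian norm at most an absolute constant. For every matrix $P$ and every $x>0$,

$$\Pr\big(|Z^\top PZ-EZ^\top PZ|>x\big)\le2\exp\Big(-c\min\Big(\frac{x^2}{\|P\|_F^2},\frac{x}{\|P\|_{\rm op}}\Big)\Big).$$

**(B2) Van Trees inequality** (Van Trees 1968; Gill & Levit 1995). Consider a regular model with Fisher information $I(t)$. Let $t$ have a smooth prior density on a cube, vanishing on the boundary, with finite information matrix $I_0$. Every estimator satisfies

$$E(\hat t-t)(\hat t-t)^\top\succeq\big(EI(t)+I_0\big)^{-1}.$$

**(B3) Assouad's lemma** (Tsybakov 2009, Theorem 2.12). Suppose that laws indexed by $\zeta\in\{0,1\}^M$ have Kullback–Leibler divergence at most $a$ between neighbors. Every estimator satisfies $\max_\zeta E_\zeta d_H(\hat\zeta,\zeta)\ge Me^{-a}/4$.

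**(B4) Height and width of random trees** (Addario-Berry *et al.* 2013). Condition a critical Galton–Watson tree with finite positive offspring variance to have $R$ vertices. Its height and its width (the size of its largest generation) each exceed $x\sqrt R$ with probability at most $Ce^{-cx^2}$. The constants depend only on the offspring law.
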